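\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{The Optimal Linear Last-Iterate Rate for Continuous Games with Coupled Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant in the exponent, the best linear rate at which networked players can compute the variational generalized Nash equilibrium (GNE) of a strongly monotone game with coupled affine inequality constraints. Let $\kappa$ be the condition number of the pseudo-gradient, $\tau\in[\sqrt\kappa,\kappa]$ the square root of its cocoercivity condition number, $\chi$ the condition number of the coupling matrix, and $D$ the network diameter. A decentralized extragradient algorithm with a filtered multiplier brings the last iterate to accuracy $\epsilon$ in $O(D(\kappa+\tau\chi)\log(1/\epsilon))$ communication rounds. Its time constant is at most of the order of the square root of the one given by Meng and Li. It needs no rank condition on the individual constraint blocks, runs on time-varying digraphs, and sends a bounded number of bits per coordinate. Conversely, on every connected graph with at least four nodes and for every $\chi\ge2$, the same order of rounds is necessary for all randomized protocols whose messages have subquadratic length in the dimension.
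\end{abstract}

\section{Introduction}
Noncooperative games describe agents who pursue separate objectives in a common environment, such as producers in a market or users of a communication system. When the agents also share limited resources, the relevant solution is the generalized Nash equilibrium (GNE), and the variational GNE is the one at which all of them face the same prices. Since players act on their current decisions, it is the last iterate of a seeking algorithm that should converge.

In a large network no coordinator observes all decisions, and a player must learn about its opponents and the shared constraints from its neighbors. Convergent algorithms for this partial-decision information setting are well established \cite{pavel,fast}. Their running time is naturally measured in communication rounds.

A linear rate under coupled affine inequalities was given by Meng and Li \cite[Theorem 1]{meng}. They assume a fixed undirected graph and require the constraint block of every one of the $N$ players to have full row rank. The time constant of their bound, that is, the number of rounds needed to reduce the error by a fixed factor, is at least of order $N\kappa^2\chi^2/(1-\sigma)$, where $1-\sigma$ is the spectral gap of the mixing matrix (see Remark \ref{rem:compare}). This raises the question of what the best possible time constant is.

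{\bf Our Contribution.}
We show that the answer is of order
\begin{align*}
D(\kappa+\tau\chi).
\end{align*}
The parameter $\tau$ adds no hypothesis, since $\tau=\kappa$ is always admissible. The results are the following.
\begin{itemize}
\item[1)] An algorithm with explicit stepsize attains this time constant from every starting point (Theorem \ref{thm1}). In the worst case $\tau=\kappa$, this gives $O(D\kappa\chi)$. When $\tau\ll\kappa$, the two condition numbers no longer multiply: constraints with $\chi\le\kappa/\tau$ cost only a constant factor.
\item[2)] The hypotheses of \cite{meng} are weakened. Only the whole coupling matrix must have full row rank, and local convex strategy sets are allowed as long as this rank is supplied by unconstrained directions. The graph may be directed and time-varying. Real-valued messages can be replaced by bit strings whose length does not depend on the accuracy.
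\item[3)] The rate cannot be improved, even for quadratic games that satisfy all assumptions of \cite{meng} (Theorem \ref{thm2} and Corollary \ref{cor1}). The lower bound holds on each connected graph with $N\ge4$, for all $\kappa,\tau$ and all $\chi\ge2$. It allows randomization, unlimited local computation and arbitrary messages of $o(n^2)$ bits, where $n$ is the dimension of the joint decision.
\end{itemize}

{\bf Related Work.}
For games with full row rank equality constraints, Bianchi, Benenati and Grammatico \cite{bianchi} proved linear convergence under partial-decision information, also on time-varying doubly stochastic graphs, without an explicit rate. Full row rank inequality constraints were treated for aggregative games in \cite{carnevale}, and Franci and Bianchi \cite{franci} showed that a forward-backward iteration is contractive under such constraints. For nonlinear constraints, \cite{lipavel} proves convergence of a primal-dual method and \cite{tatarenko} gives sublinear rates. We are not aware of an earlier matching pair of upper and lower bounds on the linear rate for games with coupled inequalities.

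In optimization, optimal decentralized rates are known for consensus problems \cite{scaman} and for coupled equality constraints \cite{yarmoshik}. Accelerated centralized rates with full row rank coupling and a proximable dual term appear in \cite{grigas}. These methods need a potential function. The multi-round lower bounds in \cite{arjevani,scaman,yarmoshik} confine the iterates to linear spans, while the unconditional bounds of \cite{alistarh} count bits and do not capture the conditioning.

Section \ref{sec2} states the problem. Section \ref{sec3} develops the algorithm and its rate, and Section \ref{sec4} proves optimality. Section \ref{sec5} works out an example and Section \ref{sec6} concludes. The lemmas are proved in the Appendix.

{\bf Notations.} We write $[N]=\{1,\ldots,N\}$, $col(\cdot)$ for a stacked vector and ${\bf 1}$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a closed convex set $S$, $P_S$ is the projection and $N_S$ the normal cone. The rotation group of $\R^d$ is $SO(d)$. The quadratic Wasserstein distance is $W_2$. Entropy, relative entropy ${\rm KL}$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats.

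\section{Problem Formulation}\label{sec2}
Player $i\in[N]$ chooses $x_i$ in a nonempty closed convex set $X_i\subseteq\R^{n_i}$ and has the cost $f_i(x_i,x_{-i})$. Let $n=\sum_in_i$ and $X=\prod_iX_i$. The joint decision must lie in
\begin{align*}
\Omega=\{x\in X: Ax\le b\},\qquad A=[A_1,\ldots,A_N]\in\R^{m\times n},\qquad b=\sum_{i=1}^Nb_i .
\end{align*}
The data $(f_i,X_i,A_i,b_i)$ are known only to player $i$. With the pseudo-gradient $F(x)=col(\nabla_1f_1(x),\ldots,\nabla_Nf_N(x))$, a variational GNE is a point $x^*\in\Omega$ such that $F(x^*)^\top(x-x^*)\ge0$ for all $x\in\Omega$.

\begin{assumption}\label{as1}
Each $f_i$ is convex and differentiable in $x_i$, and $F$ is $\ell$-Lipschitz on $\R^n$.
\end{assumption}

\begin{assumption}\label{as2}
There are $\mu>0$ and $\tau\in[\sqrt\kappa,\kappa]$, where $\kappa:=\ell/\mu$, such that for all $x,x'\in\R^n$,
\begin{align}\label{mono}
(F(x)-F(x'))^\top(x-x')\ge\max\Big\{\mu\|x-x'\|^2,\ \frac{\|F(x)-F(x')\|^2}{\mu\tau^2}\Big\}.
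\end{align}
\end{assumption}

For $\tau=\kappa$ this is exactly $\mu$-strong monotonicity, because the second term is then dominated by the first. If $F$ is a gradient, one may take $\tau=\sqrt\kappa$ by the Baillon--Haddad theorem. The second family in the proof of Lemma \ref{lem4} shows that $\tau=\sqrt\kappa$ also occurs without a potential.

In each round, a player may send one message along each of its outgoing edges in the current communication digraph.

\begin{assumption}\label{as3}
There is an integer $D\ge1$ such that, in any $D$ consecutive rounds, a message can be relayed from any player to any other, crossing at most one edge per round.
\end{assumption}

For a fixed connected graph, $D$ is the diameter. If the union of the digraphs over any $r_0$ consecutive rounds is strongly connected, then $D=(N-1)r_0$ is admissible.

\begin{assumption}\label{as4}
There is $Q\in\R^{n\times m}$ such that $AQ=I_m$ and $X+Qu=X$ for all $u\in\R^m$. We fix $\chi\ge\|A\|\|Q\|$.
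\end{assumption}

If $X=\R^n$, this says that $A$ has full row rank, and the pseudo-inverse gives $\chi^2=\lambda_{\max}(AA^\top)/\lambda_{\min}(AA^\top)$. The assumption also holds when a single player is unconstrained and has a full row rank block, whatever the sets and blocks of the others. The setting of \cite{meng}, in which every player is of this kind, is a special case. The matrix $Q$ is used only in the analysis.

Dividing the costs by $\mu\tau$ and multiplying $(A,b)$ by $\|Q\|$ changes none of $x^*,\kappa,\tau,\chi$. We therefore work in units in which
\begin{align}\label{units}
\mu=1/\tau\le1,\qquad \ell=\kappa/\tau\ge1,\qquad \|Q\|\le1,\qquad\|A\|\le\chi,
\end{align}
and we set
\begin{align*}
T:=\kappa+\tau\chi\ge2 .
\end{align*}
A multiplier of $x^*$ is a vector $\lambda^*\in\R^m_+$ with
\begin{align}\label{kkt}
-F(x^*)-A^\top\lambda^*\in N_X(x^*),\qquad Ax^*-b\in N_{\R^m_+}(\lambda^*).
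\end{align}
The players know the dimensions, the constants above and a common starting point $(x_0,\lambda_0)$. When messages are bit strings, they also know a scale $R>0$ with
\begin{align}\label{promise}
\|x_0-x^*\|\le R,\qquad\|\lambda_0-\lambda^*\|\le R,\qquad\|A_ix_{i,0}-b_i\|\le\chi R\quad(i\in[N]).
\end{align}
The goal is for each player to approximate $x_i^*$ in as few rounds as possible.

\section{The Developed Algorithm and Convergence Analysis}\label{sec3}
We attach to the multiplier $\lambda$ a filtered copy $y\in\R^m$, which is never projected. For $z=col(x,\lambda,y)$ define
\begin{align*}
G(z):=col\big(F(x)+A^\top\lambda,\ \ b-Ax+\lambda-y,\ \ y-\lambda\big),\qquad Z:=X\times\R^m_+\times\R^m .
\end{align*}
The underlying iteration is the extragradient map $\Phi$, given by
\begin{align}\label{eg}
\bar z=P_Z[z-\alpha G(z)],\qquad\Phi(z)=P_Z[z-\alpha G(\bar z)],\qquad\alpha:=\frac1{3(\ell+\chi)}=\frac{\tau}{3T}.
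\end{align}
To evaluate $G$, the players need the joint decision and the residual $Ax-b$. They obtain both by relaying rounded increments. For $u\in\R^p$ and $\delta>0$, let $[u]_\delta$ be a nearest point of the grid $(2\delta/\sqrt p)\mathbb Z^p$, and let $[u]_0=u$. Algorithm \ref{alg1} is the resulting method.

\begin{algorithm}[!htbp]\caption{\bf Decentralized Filtered Extragradient Algorithm}\label{alg1}
Player $i$ stores $x_{i,k}$ and its own copies of $\lambda_k$, $y_k$ and the registers $\hat x_j\in\R^{n_j}$, $\hat w_j\in\R^m$, $j\in[N]$.\\
{\bf Initialization:} Set $y_0=\lambda_0$, $\hat x_j=x_{j,0}$ and $\hat w_j=0$.\\
{\bf Subroutine} ${\rm Exchange}(x,\delta)${\bf :} Player $i$ forms the packet $[col(x_i-\hat x_i,\ A_ix_i-b_i-\hat w_i)]_\delta$. For $D$ rounds, each player sends to its out-neighbors all packets of this call that it holds. Each player then adds the packet of $j$ to $col(\hat x_j,\hat w_j)$ for every $j$.\\
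{\bf Iteration:} For $k\ge0$, call ${\rm Exchange}(x_k,\delta_k)$ and compute
\begin{align*}
\bar x_{i,k}&=P_{X_i}[x_{i,k}-\alpha(\nabla_if_i(\hat x)+A_i^\top\lambda_k)],\\
\bar\lambda_k&=P_{\R^m_+}[\lambda_k+\alpha(\textstyle\sum_j\hat w_j-\lambda_k+y_k)],\qquad
\bar y_k=y_k+\alpha(\lambda_k-y_k).
\end{align*}
Then call ${\rm Exchange}(\bar x_k,\delta_k)$ and compute
\begin{align*}
x_{i,k+1}&=P_{X_i}[x_{i,k}-\alpha(\nabla_if_i(\hat x)+A_i^\top\bar\lambda_k)],\\
\lambda_{k+1}&=P_{\R^m_+}[\lambda_k+\alpha(\textstyle\sum_j\hat w_j-\bar\lambda_k+\bar y_k)],\qquad
y_{k+1}=y_k+\alpha(\bar\lambda_k-\bar y_k).
\end{align*}
\end{algorithm}

By Assumption \ref{as3}, every packet reaches every player, so all copies agree. One iteration takes $2D$ rounds. A message contains at most $n+Nm$ coordinates. In the setting of \cite{meng} we have $n_i\ge m$, so this is at most $2n$, against $n+2m$ for the algorithm there.

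\begin{remark}
The extragradient step is due to Korpelevich \cite{korp}, and the variable $y$ is the dual half of the separable regularization that You and Mallada \cite{you} used to prove asymptotic convergence of saddle flows. Paying $D$ rounds for one global step is as in \cite{scaman}, and rounding increments on shrinking grids is a standard device \cite{chen,michelusi}.
\end{remark}

\begin{remark}
Lyapunov functions with a primal-dual cross term appear in \cite{qu,bianchi}. The cross term below couples $x$ with $y$ instead of $\lambda$, and does so through $Q$ instead of $A^\top$. Its increment then involves neither the projections nor $\|A\|$. This is why inequalities cause no loss and why $\chi$ enters only to the first power.
\end{remark}

The analysis rests on three lemmas.

\begin{lemma}\label{lem1}
Under Assumptions \ref{as1}, \ref{as2} and \ref{as4}, $Q^\top v=0$ for all $x\in X$ and $v\in N_X(x)$. There is a unique variational GNE $x^*$, and it has the unique multiplier $\lambda^*=-Q^\top F(x^*)$. The point $z^*=col(x^*,\lambda^*,\lambda^*)$ satisfies $-G(z^*)\in N_Z(z^*)$. Moreover, $\alpha G$ is $\frac12$-Lipschitz.
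\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

For $u=col(u_x,u_\lambda,u_y)$ put $\|u\|_E^2:=\|u\|^2+\frac\mu2u_x^\top Qu_y$. By (\ref{units}),
\begin{align}\label{equiv}
\tfrac34\|u\|^2\le\|u\|_E^2\le\tfrac54\|u\|^2,
\end{align}
so $\|\cdot\|_E$ is a norm.

\begin{lemma}\label{lem2}
Under Assumptions \ref{as1}, \ref{as2} and \ref{as4}, every $z\in\R^{n+2m}$ satisfies
\begin{align*}
\|\Phi(z)-z^*\|_E^2\le\Big(1-\frac1{60T}\Big)\|z-z^*\|_E^2 .
\end{align*}
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

\begin{lemma}\label{lem3}
For $u\in\R^p$ and $\delta>0$ one has $\|[u]_\delta-u\|\le\delta$. There is a prefix code of the grid in which $[u]_\delta$ takes at most $2p\log_2(3+\|u\|/\delta)$ bits.
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

We can now state the convergence result. Write $z_k=col(x_k,\lambda_k,y_k)$, $\bar z_k=col(\bar x_k,\bar\lambda_k,\bar y_k)$ and $E(k)=\|z_k-z^*\|_E^2$.

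\begin{theorem}\label{thm1}
Let Assumptions \ref{as1}--\ref{as4} hold and let $T=\kappa+\tau\chi$.
\begin{itemize}
\item[(a)] With real messages ($\delta_k=0$) and any starting point, Algorithm \ref{alg1} satisfies
\begin{align*}
E(k+1)\le\Big(1-\frac1{60T}\Big)E(k),\qquad k\ge0 .
\end{align*}
\item[(b)] Assume (\ref{promise}), and let $\rho=1-\frac1{240T}$ and $\delta_k=\frac{R\rho^k}{120NT}$. Then, after $2Dk$ rounds,
\begin{align*}
\|x_k-x^*\|^2+\|\lambda_k-\lambda^*\|^2\le9R^2\rho^{2k},
\end{align*}
and no message is longer than $5(n+Nm)\log_2(40NT)$ bits.
\end{itemize}
\end{theorem}

\emph{Proof:}
If $\delta_k=0$, then $z_{k+1}=\Phi(z_k)$, and (a) is Lemma \ref{lem2}.

For (b), Lemma \ref{lem3} shows that after ${\rm Exchange}(x,\delta_k)$ each register $col(\hat x_i,\hat w_i)$ is within $\delta_k$ of $col(x_i,A_ix_i-b_i)$. Hence each of the two steps of iteration $k$ evaluates $G$ with an error $e$ such that
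\begin{align*}
\|e\|^2\le\ell^2\sum_i\|\hat x_i-x_i\|^2+N\sum_i\|\hat w_i-A_ix_i+b_i\|^2\le N^2\ell^2\delta_k^2 .
\end{align*}
In particular $\alpha\|e\|\le N\delta_k/3$. Since $P_Z$ is nonexpansive and $\alpha G$ is $\frac12$-Lipschitz,
\begin{align*}
\|z_{k+1}-\Phi(z_k)\|\le\big(\tfrac12+1\big)N\delta_k/3=N\delta_k/2 .
\end{align*}
Put $R_k=2R\rho^k$, so that $N\delta_k=R_k/(240T)$. By (\ref{promise}) and (\ref{equiv}), $E(0)\le\frac54\cdot3R^2\le R_0^2$. If $E(k)\le R_k^2$, then Lemma \ref{lem2} and (\ref{equiv}) give
\begin{align*}
\sqrt{E(k+1)}\le\Big(1-\frac1{120T}\Big)R_k+N\delta_k=R_{k+1}.
\end{align*}
By induction, $\|z_k-z^*\|\le2R_k/\sqrt3\le3R\rho^k$ for all $k$, which proves the error bound.

It remains to bound the packets. As $z^*=P_Z[z^*-\alpha G(z^*)]$, we have
\begin{align*}
\|\bar z_k-z^*\|\le\tfrac32\|z_k-z^*\|+N\delta_k/3\le2R_k .
\end{align*}
Consider a call of the subroutine in iteration $k$, other than the very first call. Its argument differs from that of the preceding call by at most $2R_k+2R_k/\rho$, and the preceding call left an error of at most $\delta_k/\rho$ in each register. The map $x_i\mapsto col(x_i,A_ix_i-b_i)$ is $\sqrt2\chi$-Lipschitz, and $1/\rho\le480/479$. Thus the vector to be rounded has norm at most
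\begin{align*}
\sqrt2\chi(2+2/\rho)R_k+\delta_k/\rho\le6\chi R_k=1440N\chi T\delta_k .
\end{align*}
The same bound holds in the first call by (\ref{promise}). Since $3+1440N\chi T\le(40NT)^2$, Lemma \ref{lem3} encodes the packet of player $i$ in at most $4(n_i+m)\log_2(40NT)$ bits. A message consists of $N$ bits indicating which packets are present, followed by those packets. Summing over $i$ proves the claim.
\hfill$\blacksquare$

\begin{remark}\label{rem:compare}
We compare with \cite[Theorem 1]{meng}. There each $\nabla_if_i$ is $L$-Lipschitz, so one may take $\ell\le\sqrt NL$. With $\Pi={\rm diag}\{A_1,\ldots,A_N\}$, one may also take $\chi^2\le\lambda_{\max}(\Pi\Pi^\top)/\lambda_{\min}(\Pi\Pi^\top)$, because $AA^\top=\sum_iA_iA_i^\top$. Denote the primal and dual stepsizes of that theorem by $\alpha',\beta'$ and its contraction factor by $a'$. Its spectral radius condition forces $\frac{\mu\alpha'}N(1-\sigma^2)>(1+\sigma)^2L^2\alpha'^2$, and hence $\alpha'<\mu(1-\sigma)/(NL^2)$. It also requires $\beta'<\mu/(2N\lambda_{\max}(\Pi\Pi^\top))$, and it has $1-a'\le\alpha'\beta'\lambda_{\min}(\Pi\Pi^\top)$. For all admissible stepsizes, therefore,
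\begin{align}\label{old}
\frac1{1-a'}>\frac{2N^2L^2\chi^2}{\mu^2(1-\sigma)}\ge\frac{2N\kappa^2\chi^2}{1-\sigma}.
\end{align}
On the other hand, $T\le2\kappa\chi$, and the Chebyshev polynomial argument of \cite{chung} gives $D=O(\log N/\sqrt{1-\sigma})$. So $DT=O(\kappa\chi\log N/\sqrt{1-\sigma})$, which is at most a constant times the square root of (\ref{old}).
\end{remark}

\section{Optimality of the Convergence Rate}\label{sec4}
In this section the graph is fixed, connected and undirected, with $N\ge4$ nodes and diameter $D$. In a \emph{$B$-bit protocol}, each player sends in each round a binary string of length at most $B$ to each neighbor. After $r$ rounds, player $i$ outputs $x_i^{\rm out}$. Strings and outputs are arbitrary measurable functions of the player's own data, the strings it has received, a shared random seed, the graph, and the common knowledge listed in Section \ref{sec2}.

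The hard games hide the equilibrium behind a chain of rotations. Fix an odd integer $M$ and a unit vector $v_0\in\R^d$. For $U=(U_1,\ldots,U_M)\in SO(d)^M$, let
\begin{align*}
v_j=U_jv_{j-1},\qquad U^{(1)}=(U_j)_{j\ {\rm odd}},\qquad U^{(2)}=(U_j)_{j\ {\rm even}}.
\end{align*}
Every player has the decision space $\mathcal H=(\mathbb C^d)^{M+1}$, regarded as the real Euclidean space $\R^{2d(M+1)}$, with blocks numbered $0,\ldots,M$. Let $\mathcal V_1$ and $\mathcal V_2$ be two disjoint pairs of players, called teams.

\begin{lemma}\label{lem4}
Let $\kappa\ge1$, $\tau\in[\sqrt\kappa,\kappa]$ and $\chi\ge2$. There are $m,x_0,\lambda_0,R$ and a family of quadratic games, indexed by $U$, with the following properties.
\begin{itemize}
\item[(i)] Assumptions \ref{as1}, \ref{as2}, \ref{as4} and the bounds (\ref{units}), (\ref{promise}) hold. Moreover, $X=\R^n$ and every $A_i$ has full row rank.
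\item[(ii)] The data of team $\mathcal V_p$ depend only on $U^{(p)}$, and those of the other players do not depend on $U$.
\item[(iii)] For $i\in\mathcal V_1$, block $j$ of $x_i^*$ is $\xi_{ij}v_j$, where $\xi_{ij}\in\mathbb C$ does not depend on $U$. For every even $J$ with $0\le J\le M+1-T$,
\begin{align*}
\sum_{i\in\mathcal V_1}\sum_{j=J}^M|\xi_{ij}|^2\ge\frac{R^2}{20}e^{-24J/T}.
\end{align*}
\end{itemize}
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

The next lemma says that two parties with limited communication can follow the chain only one link at a time.

\begin{lemma}\label{lem5}
Let $d\ge4$ and let $U_1,\ldots,U_M$ be independent and Haar distributed. Party $p\in\{1,2\}$ holds $U^{(p)}$. In each of $t$ phases, each party sends a finitely valued message determined by its input and by the messages of earlier phases. Suppose that the transcript $\Xi$ has entropy at most $S$. If $J>t$ is even, then
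\begin{align*}
\Ex\big\|\Ex[v_j\mid\Xi,U^{(1)}]\big\|^2\le\frac{16MS}{d^2},\qquad J\le j\le M .
\end{align*}
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

\begin{remark}
Giving alternate links of a chain to two parties is the idea of \cite{arjevani}, and placing the parties far apart is that of \cite{scaman}. Random rotations are a common way to remove span restrictions in oracle models \cite{woodworth}. Lemma \ref{lem5} follows the pattern of round elimination for pointer chasing \cite{nisan}, with closeness measured by $W_2$. The feature specific to games is in Lemma \ref{lem4}: the two teams have opposite skew couplings, which stretches the decay length of the equilibrium from $\chi$ to $\tau\chi$.
\end{remark}

\begin{theorem}\label{thm2}
Let $\kappa\ge1$, $\tau\in[\sqrt\kappa,\kappa]$, $\chi\ge2$ and $r\ge1$. There is an integer $n_0\le4N(r+T)$ for which the following holds. Suppose that $n$ is a multiple of $n_0$ and
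\begin{align}\label{budget}
1\le B\le\frac{n^2}{10^4N^3(r+T)^4}.
\end{align}
Then for every $B$-bit protocol there is a quadratic game of dimension $n$, together with $(x_0,\lambda_0,R)$, that has property (i) of Lemma \ref{lem4} and on which the output after $r$ rounds satisfies
\begin{align}\label{lower}
\Ex\|x^{\rm out}-x^*\|^2\ge\frac{R^2}{40}\exp\Big(-\frac{72(r+D)}{DT}\Big).
\end{align}
\end{theorem}

\emph{Proof:}
Choose the teams at distance $\Delta\ge D/3$ from each other. If $D\le3$, any two disjoint pairs will do. Otherwise, take the first two and the last two nodes of a shortest path of length $D$. Let $t=\lceil r/\Delta\rceil$, let $J$ be the least even integer greater than $t$, and set
\begin{align*}
M+1=J+2\lceil T/2\rceil,\qquad n_0=2N(M+1),\qquad d=n/n_0 .
\end{align*}
Then $J\le3(r+D)/D$. Since $T\ge3$, also $M+1\le r+T+4\le2(r+T)$. Thus (\ref{budget}) gives
\begin{align}\label{dlarge}
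d^2\ge625N(r+T)^2B\ge192MNBr .
\end{align}
Draw $U$ from the Haar measure, run the protocol on the game of Lemma \ref{lem4}, and condition on the seed.

Divide the rounds into $t$ phases of at most $\Delta$ consecutive rounds. Define the message of party $p$ in a phase as the list of all strings sent by team $\mathcal V_p$ during that phase. The other players have fixed data, so the messages of earlier phases determine every string sent in the network before the current phase. By induction on $h$, a string sent in the $h$th round of the phase by a player at distance at least $h$ from $\mathcal V_2$ is determined by those messages and $U^{(1)}$. Indeed, such a player is not in $\mathcal V_2$, and its neighbors are at distance at least $h-1$ from $\mathcal V_2$. This covers the members of $\mathcal V_1$ for all $h\le\Delta$, and the same argument applies with the teams exchanged. We have thus obtained a protocol as in Lemma \ref{lem5}, and the outputs of $\mathcal V_1$ are functions of $(\Xi,U^{(1)})$.

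The transcript consists of at most $4Nr$ strings, each with fewer than $2^{B+1}$ possible values. Its entropy is therefore at most $S=6NBr$, and (\ref{dlarge}) gives $16MS/d^2\le\frac12$. The conditional mean is the best estimator in mean square, and $\|v_j\|=1$. Hence Lemmas \ref{lem4} and \ref{lem5} yield
\begin{align*}
\Ex\|x^{\rm out}-x^*\|^2\ge\sum_{i\in\mathcal V_1}\sum_{j=J}^M|\xi_{ij}|^2\Big(1-\Ex\big\|\Ex[v_j\mid\Xi,U^{(1)}]\big\|^2\Big)\ge\frac{R^2}{40}e^{-24J/T}.
\end{align*}
This holds for every seed. After averaging over the seed, some value of $U$ satisfies (\ref{lower}).
\hfill$\blacksquare$

Together, the two theorems determine the round complexity of the problem studied in \cite{meng}.

\begin{corollary}\label{cor1}
Fix the graph and $\kappa,\tau,\chi$ as in Theorem \ref{thm2}, and a message length $B(n)$ with $10n\log_2(40NT)\le B(n)=o(n^2)$. For $\epsilon\in(0,1)$, let $r(\epsilon)$ be the least $r\ge1$ such that some $B(n)$-bit protocol achieves $\Ex\|x^{\rm out}-x^*\|^2\le\epsilon^2R^2$ in $r$ rounds on all games, of all dimensions, with property (i) of Lemma \ref{lem4}. Then
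\begin{align*}
\frac{DT}{72}\ln\frac1{40\epsilon^2}-D\ \le\ r(\epsilon)\ \le\ 2D\Big\lceil240T\ln\frac3\epsilon\Big\rceil .
\end{align*}
In particular, $r(\epsilon)=\Theta(D(\kappa+\tau\chi)\log(1/\epsilon))$ for all $\epsilon$ below an absolute constant.
\end{corollary}

\emph{Proof:}
These games have $Nm\le n$, so Theorem \ref{thm1}(b) gives the upper bound. For $r=r(\epsilon)$, condition (\ref{budget}) holds for all large $n$, so (\ref{lower}) gives the lower bound.
\hfill$\blacksquare$

\begin{remark}
Some limit on message length is necessary, since a quadratic game could otherwise be sent to all players in $D$ rounds. The optimality is a worst-case statement over the class defined by $(\kappa,\tau,\chi)$. It does not exclude faster methods in low dimension or for subclasses such as exact potential games.
\end{remark}

\section{A Nash--Cournot Example}\label{sec5}
We compare the two guarantees analytically on a market model of the type used in \cite{pavel,meng}. Firm $i$ sells $x_i\in\R^m$ in $m$ markets and has the cost
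\begin{align*}
f_i(x)=x_i^\top C_ix_i+c_i^\top x_i-\Big(p-\Lambda\sum_jx_j\Big)^\top x_i,
\end{align*}
where $I\preceq C_i\preceq8I$ and $I\preceq\Lambda\preceq3I$ are diagonal. The total supply obeys $A_0\sum_ix_i\le b$, where $A_0$ is invertible with condition number $\chi$.

The Jacobian of $F$ is ${\rm diag}\{2C_i+\Lambda\}+{\bf 1}{\bf 1}^\top\otimes\Lambda$. It is symmetric with spectrum in $[3,3N+19]$, so $\kappa=N+7$ and $\tau=\sqrt\kappa$ are admissible. Theorem \ref{thm1} gives the time constant $O(D(N+\sqrt N\chi))$. In contrast, $L\ge\sqrt N$, and testing on vectors with $\sum_ix_i=0$ shows that $\mu\le19$. The time constant in (\ref{old}) is thus at least of order $N^3\chi^2/(1-\sigma)$. On a ring with weights $1/3$ and with $\chi=\sqrt N$, the guarantee improves from order at least $N^6$ to $O(N^2)$ rounds per digit.

\section{Conclusion}\label{sec6}
The optimal time constant for decentralized variational GNE seeking in strongly monotone games with full row rank affine inequality constraints is of order $D(\kappa+\tau\chi)$. It is attained by the last iterate of a fixed-step algorithm with finite-length messages, and no protocol with subquadratic messages does better in the worst case. The numerical constants were not optimized. The analysis does not cover nonlinear coupling constraints or games in which every strategy set is compact.

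\section*{Appendix}

\subsection{Proof of Lemma \ref{lem1}}
If $v\in N_X(x)$, then $x\pm Qu\in X$ gives $v^\top Qu=0$ for all $u$, so $Q^\top v=0$. For any $x\in X$, the point $x+Q(b-{\bf 1}-Ax)$ lies in $X$ and satisfies the coupled constraints strictly. In particular, $\Omega$ is nonempty. A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution \cite[Theorem 2.3.3]{fp}. This solution $x^*$ minimizes $F(x^*)^\top x$ over $\Omega$, so Slater's condition provides $\lambda^*$ with (\ref{kkt}). Applying $Q^\top$ to the first inclusion gives $\lambda^*=-Q^\top F(x^*)$. The inclusion $-G(z^*)\in N_Z(z^*)$ restates (\ref{kkt}).

Finally, $G$ is the sum of $col(F(x),\lambda-y,y-\lambda)$ and $col(A^\top\lambda,b-Ax,0)$. Its Lipschitz constant is therefore at most $\max\{\ell,2\}+\chi\le\frac32(\ell+\chi)=1/(2\alpha)$.
\hfill$\blacksquare$

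\subsection{Proof of Lemma \ref{lem2}}
Let $\bar z$ be as in (\ref{eg}) and $z^+=\Phi(z)$. Put
\begin{align*}
a=\max\{\|\bar x-x^*\|,\|F(\bar x)-F(x^*)\|\},\quad g=\|\bar\lambda-\bar y\|,\quad h=\|y-\lambda^*\|,\quad s=\|\bar z-z\| .
\end{align*}
By (\ref{units}), $1/(\mu\tau^2)=\mu$. Thus Lemma \ref{lem1} and (\ref{mono}) give
\begin{align}\label{diss}
G(\bar z)^\top(\bar z-z^*)\ge(G(\bar z)-G(z^*))^\top(\bar z-z^*)\ge\mu a^2+g^2 .
\end{align}
The two projections in (\ref{eg}) satisfy
\begin{align*}
\|z^+-z^*\|^2&\le\|z-z^*\|^2-\|z^+-z\|^2-2\alpha G(\bar z)^\top(z^+-z^*),\\
\|z^+-z\|^2&\ge\|z^+-\bar z\|^2+s^2-2\alpha G(z)^\top(z^+-\bar z).
\end{align*}
Moreover, $2\alpha(G(z)-G(\bar z))^\top(z^+-\bar z)\le s^2/4+\|z^+-\bar z\|^2$. Combining these inequalities with (\ref{diss}), we obtain
\begin{align}\label{descent}
\|z^+-z^*\|^2-\|z-z^*\|^2\le-\tfrac34s^2-2\alpha(\mu a^2+g^2)\le-\alpha\mu\big(2a^2+2g^2+\tfrac92s^2\big),
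\end{align}
where the last step uses $\mu\le1$ and $\alpha\mu=1/(3T)\le1/6$.

Next let $C(z)=(x-x^*)^\top Q(y-\lambda^*)$, so that
\begin{align*}
C(z^+)-C(z)=(x^+-x)^\top Q(y-\lambda^*)+(x^+-x^*)^\top Q(y^+-y).
\end{align*}
Projecting onto $X$ subtracts a normal vector, which $Q^\top$ annihilates. By Lemma \ref{lem1},
\begin{align*}
Q^\top(x^+-x)&=-\alpha\big(Q^\top F(\bar x)+\bar\lambda\big)\\
&=-\alpha\big((y-\lambda^*)+Q^\top(F(\bar x)-F(x^*))+(\bar\lambda-\bar y)+(\bar y-y)\big).
\end{align*}
Also $\|y^+-y\|=\alpha g$, and $\|z^+-\bar z\|\le s/2$ implies $\|x^+-x^*\|\le a+s/2$. Hence, by Young's inequality,
\begin{align*}
C(z^+)-C(z)&\le\alpha\big(-h^2+h(a+g+s)+g(a+s/2)\big)\\
&\le\alpha\big(-\tfrac12h^2+2a^2+\tfrac94g^2+\tfrac74s^2\big).
\end{align*}
Adding $\mu/2$ times this bound to (\ref{descent}) gives
\begin{align*}
\|z^+-z^*\|_E^2-\|z-z^*\|_E^2\le-\alpha\mu V,\qquad V:=a^2+\tfrac78g^2+\tfrac14h^2+\tfrac{29}8s^2 .
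\end{align*}
Finally, $\|x-x^*\|\le a+s$ and $\|\lambda-\lambda^*\|\le g+\sqrt2s+h$. Therefore
\begin{align*}
\|z-z^*\|^2\le2a^2+3g^2+4h^2+8s^2\le16V .
\end{align*}
By (\ref{equiv}), $V\ge\|z-z^*\|_E^2/20$. Since $\alpha\mu/20=1/(60T)$, the lemma follows.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem3}}
Rounding moves each coordinate by at most $\delta/\sqrt p$, which gives the first claim. Write $[u]_\delta=(2\delta/\sqrt p)w$ with $w\in\mathbb Z^p$. Encode each $w_l$ by a sign bit and the Elias gamma code \cite{elias} of $1+|w_l|$. This takes at most $2\log_2(2+2|w_l|)$ bits. The mean of the numbers $|w_l|$ is at most $\|w\|/\sqrt p\le(1+\|u\|/\delta)/2$, and concavity of the logarithm gives the second claim.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem4}}
There is one family for each of the two terms of $T$. In both, $x_0=0$, and we define a number $\beta\in[1/T,12/T]$ and put $q=e^{-\beta}$ and $\Sigma=1/(1-q^2)$. For $J$ as in (iii), we then have
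\begin{align}\label{tail}
\sum_{j=J}^Mq^{2j}\ge(1-e^{-2})\Sigma q^{2J}\ge\tfrac45\Sigma e^{-24J/T}.
\end{align}
Below, $\langle\cdot,\cdot\rangle$ is the real inner product and $\imath$ is the imaginary unit. Multiplication by $\imath$ is a skew-symmetric orthogonal map of $\mathcal H$.

\emph{Case 1: $\tau\chi\ge\kappa$.}

\emph{The constraints.} Let $\gamma=(\chi^2-2)/2$, so that $1\le\chi^2/4\le\gamma\le\chi^2/2$. For $p\in\{1,2\}$, define a real symmetric matrix $H_p$, acting on $\mathcal H$, by
\begin{align*}
\langle\eta,H_p\eta\rangle=\|\eta\|^2+\gamma\sum_{j\in[M],\ j\equiv p\ ({\rm mod}\ 2)}\|\eta_j-U_j\eta_{j-1}\|^2 .
\end{align*}
It commutes with complex scalars. The terms of the sum involve disjoint pairs of blocks, so $I\preceq H_p\preceq(1+2\gamma)I$. Take $m=2d(M+1)$, let $A_i=\frac12H_p^{1/2}$ for $i\in\mathcal V_p$, and let $A_i=\sqrt{\mu/N}\,I$ for the other players. All these blocks are invertible. With $\theta=(N-4)/N$,
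\begin{align}\label{gram}
AA^\top=\tfrac12(H_1+H_2)+\theta\mu I .
\end{align}
The spectrum of this matrix lies in $[1,\chi^2]$, so $A$ and its pseudo-inverse $Q$ satisfy (\ref{units}).

\emph{The costs.} Let $\nu=\sqrt{1-\mu^2}$, $\zeta_1=\zeta=\mu+\imath\nu$, $\zeta_2=\bar\zeta$ and $\lambda_0=2\cdot{\bf 1}\in\R^m$. A player $i\in\mathcal V_p$ with teammate $i'$ has the cost
\begin{align*}
f_i(x)=\tfrac\mu2\|x_i\|^2+\langle x_i,(\zeta_p-\mu)x_{i'}\rangle-\langle\lambda_0,A_ix_i\rangle .
\end{align*}
Every other player has $f_i(x)=\frac12\|x_i\|^2-\langle\lambda_0,A_ix_i\rangle$. On each team, the linear part of $F$ is $\mu I\pm\nu K$, where $K(x_i,x_{i'})=(\imath x_{i'},\imath x_i)$ is skew-symmetric and orthogonal. On the other players it is the identity. Hence $F$ is an isometry and is $\mu$-strongly monotone. As $\ell\ge1$ and $1/(\mu\tau^2)=\mu$, Assumptions \ref{as1} and \ref{as2} hold.

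\emph{A slowly decaying sequence.} Let $\Gamma=1+(1+\theta)/\gamma$, and define $\beta>0$ by $\sinh\beta=\mu\sqrt{\Gamma^2-1}$. Since $2/\gamma\le\Gamma^2-1\le8/\gamma$, we have $2/(\tau\chi)\le\sinh\beta\le6/(\tau\chi)$. It follows that $1/(\tau\chi)\le\beta\le6/(\tau\chi)$, and so $\beta\in[1/T,12/T]$. Because
\begin{align*}
\mu^2\cosh^2\beta+\nu^2\sinh^2\beta=\mu^2+\sinh^2\beta=\mu^2\Gamma^2,
\end{align*}
there is $\omega\in\mathbb C$ with $|\omega|=1$ and $\mu\Gamma\omega^2=\mu\cosh\beta+\imath\nu\sinh\beta$. Let $g_j=q^j\omega$ for even $j$ and $g_j=q^j\bar\omega$ for odd $j$. The identity $\bar\zeta q^{-1}+\zeta q=2\mu\Gamma\bar\omega^2$ and its conjugate show that
\begin{align}\label{rec}
2\mu\Gamma g_j=\begin{cases}\bar\zeta g_{j-1}+\zeta g_{j+1},&j\ {\rm odd},\\ \bar\zeta g_{j+1}+\zeta g_{j-1},&j\ {\rm even}.\end{cases}
\end{align}
The reflection $j\mapsto2M+1-j$ preserves this recurrence. Thus $c_j:=g_j+g_{2M+1-j}$ also solves (\ref{rec}), and $c_{M+1}=c_M$. Since ${\rm Re}\,\omega^2=\cosh\beta/\Gamma>0$, we have $q^j\le|c_j|\le2$ for $0\le j\le M$. Furthermore,
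\begin{align*}
|g_j-g_{j-1}|^2=q^{2j-2}(1+q^2)(1-1/\Gamma)\le4q^{2j-2}/\gamma .
\end{align*}
Consequently,
\begin{align}\label{sums}
\sum_{j=0}^M|c_j|^2\le2\Sigma,\qquad\sum_{j=1}^M|c_j-c_{j-1}|^2\le8\Sigma/\gamma .
\end{align}

\emph{The equilibrium.} Let $\eta=(c_jv_j)_{j=0}^M$ and $\lambda^*=\lambda_0+\eta$. Every real coordinate of $\eta$ has modulus at most $2$, so $\lambda^*\ge0$. Put $x_i^*=-\bar\zeta_pA_i\eta$ for $i\in\mathcal V_p$, and $x_i^*=-A_i\eta$ for the other players. Then $F(x^*)+A^\top\lambda^*=0$ and
\begin{align*}
-Ax^*=\big(\tfrac12(\bar\zeta H_1+\zeta H_2)+\theta\mu I\big)\eta .
\end{align*}
For odd $j$, block $j$ of this vector is $\frac\gamma2(2\mu\Gamma c_j-\bar\zeta c_{j-1}-\zeta c_{j+1})v_j$. This includes $j=M$, because $c_{M+1}=c_M$. For even $j\ge2$, the same formula holds with $\zeta$ and $\bar\zeta$ exchanged. By (\ref{rec}), all these blocks vanish. Block $0$ is a fixed multiple of $v_0$. Therefore $b:=Ax^*$ does not depend on $U$. With $b_i=b/N$, property (ii) holds and $(x^*,\lambda^*)$ satisfies (\ref{kkt}). By (\ref{gram}) and (\ref{sums}),
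\begin{align*}
\|\eta\|^2\le\|x^*\|^2=\langle\eta,AA^\top\eta\rangle=(1+\theta\mu)\sum_{j=0}^M|c_j|^2+\frac\gamma2\sum_{j=1}^M|c_j-c_{j-1}|^2\le8\Sigma .
\end{align*}
Since also $\|b_i\|\le\chi\|x^*\|$, the bounds (\ref{promise}) hold with $R^2=8\Sigma$. This proves (i).

The matrix $H_1$ is block diagonal with respect to the pairs $(j-1,j)$ with $j$ odd. On the vectors $(sv_{j-1},s'v_j)$, $s,s'\in\mathbb C$, it acts as the fixed matrix
\begin{align*}
\begin{bmatrix}1+\gamma&-\gamma\\-\gamma&1+\gamma\end{bmatrix}\succeq I_2 .
\end{align*}
Hence, for $i\in\mathcal V_1$, the blocks of $x_i^*$ have the form stated in (iii), with $|\xi_{i,j-1}|^2+|\xi_{ij}|^2\ge\frac14(|c_{j-1}|^2+|c_j|^2)$ for odd $j$. The sum in (iii) is thus at least $\frac12\sum_{j=J}^Mq^{2j}$. Now (\ref{tail}) and $R^2=8\Sigma$ give (iii).

\emph{Case 2: $\kappa>\tau\chi$.}

Here we adapt the classical shift example for fixed-point iterations. Since $\tau\chi\ge2\sqrt\kappa$, we have $\kappa>4$. Let $q=(\kappa-1)/(\kappa+1)>3/5$. Then $2/\kappa\le\beta\le2/(\kappa-1)$, so $\beta\in[1/T,12/T]$.

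Choose $i_1\in\mathcal V_1$ and $i_2\in\mathcal V_2$. For a joint decision $x$, let $x^{[j]}$ denote block $j$ of $x_{i_1}$ if $j$ is odd, and block $j$ of $x_{i_2}$ if $j$ is even. Define a linear map $\mathcal S$ by $(\mathcal Sx)^{[j]}=U_jx^{[j-1]}$ for $j\in[M]$, all other blocks of $\mathcal Sx$ being zero. Then $\|\mathcal S\|\le1$, and $(\mathcal Sx)_i$ does not depend on $x_i$. Let $u$ have $u^{[0]}=v_0$ and no other nonzero block. The costs
\begin{align*}
f_i(x)=\frac{\ell+\mu}4\|x_i-q(\mathcal Sx)_i-u_i\|^2
\end{align*}
give an affine $F$ with linear part $K=\frac{\ell+\mu}2I-\frac{\ell-\mu}2\mathcal S$. This map is $\mu$-strongly monotone and satisfies $\|K-\frac\ell2I\|\le\frac\ell2$. The latter bound gives $\|K\|\le\ell$ and $\|Kx\|^2\le\ell\langle Kx,x\rangle$. As $\ell\le\mu\tau^2$, Assumptions \ref{as1} and \ref{as2} hold.

The zero $x^*$ of $F$ has $(x^*)^{[j]}=q^jv_j$ and no other nonzero block. Take $m=1$, $b_i=0$ and $\lambda_0=0$, and let $A_ix_i$ be $N^{-1/2}$ times the imaginary part of the first coordinate of $x_i$. Then $AA^\top=1$ and $Ax^*=0$, so $x^*$ is the variational GNE and $\lambda^*=0$. Properties (i) and (ii) hold with $R^2=\Sigma$. The sum in (iii) equals $\frac{q^2}{1+q^2}\sum_{j=J}^Mq^{2j}$. Since $\frac{q^2}{1+q^2}>\frac14$, (\ref{tail}) gives (iii).
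\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem5}}
Let $\mathsf h$ be the Haar probability measure on $SO(d)$, and let $\pi$ be the uniform distribution on the unit sphere of $\R^d$. We use one known inequality. In the Riemannian metric induced by the Frobenius inner product, $SO(d)$ has Ricci curvature $(d-2)/4$ \cite[Chapter 5]{meckes}. By the Bakry--\'Emery criterion \cite{bakry} and the Otto--Villani theorem \cite{otto}, every probability measure $\varphi$ on $SO(d)$ then satisfies
\begin{align}\label{t2}
W_2^2(\varphi,\mathsf h)\le\frac8{d-2}{\rm KL}(\varphi\|\mathsf h).
\end{align}
This holds for the geodesic distance, and hence for the smaller distance $\|\cdot\|_F$. On the sphere, $W_2$ refers to the Euclidean distance.

For a unit vector $v$, let $\varphi v$ be the law of $Vv$ when $V\sim\varphi$, and put $\psi_\varphi(v)=W_2(\varphi v,\pi)$. Rotations are isometries, so $\psi_\varphi$ is $1$-Lipschitz. Let $(V,V')$ be an optimal coupling of $\varphi$ and $\mathsf h$. Since $V'v\sim\pi$ for every $v$, (\ref{t2}) and $d\ge4$ give
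\begin{align*}
\int\psi_\varphi^2\,d\pi\le\Ex\int\|(V-V')v\|^2d\pi(v)=\frac{\Ex\|V-V'\|_F^2}d\le\frac{16}{d^2}{\rm KL}(\varphi\|\mathsf h).
\end{align*}
By the Lipschitz property, every distribution $\pi'$ on the sphere therefore satisfies
\begin{align}\label{step}
\Big(\int\psi_\varphi^2\,d\pi'\Big)^{1/2}\le W_2(\pi',\pi)+\frac4d\sqrt{{\rm KL}(\varphi\|\mathsf h)} .
\end{align}

Extend the protocol by empty messages after phase $t$. Let $\Xi_s$ be the transcript of the first $s$ phases, and let $\mathcal F_s$ be the $\sigma$-field generated by $\Xi_s,U_1,\ldots,U_s$. The inputs that produce a given value of $\Xi_s$ form a product of a set of values of $U^{(1)}$ and a set of values of $U^{(2)}$. The same is true if one message of phase $s+1$ is prescribed as well. Consequently, $U^{(1)}$ and $U^{(2)}$ are conditionally independent given $\mathcal F_s$, and also given $\mathcal F_s$ and one message of phase $s+1$. Define
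\begin{align*}
w_s:=\Big(\Ex\,W_2^2\big({\rm Law}(v_{s+1}\mid\mathcal F_s),\pi\big)\Big)^{1/2},\qquad0\le s\le M-1 .
\end{align*}
Then $w_0=0$.

Fix $s\le M-2$. Call the holder of $U_{s+1}$ the current party, and the holder of $U_{s+2}$ the next party. Let $\mathcal F'$ be generated by $\mathcal F_s$ and the message of the next party in phase $s+1$. Given $\mathcal F_s$, this message and $v_{s+1}$ depend on the inputs of different parties. Hence
\begin{align*}
\pi':={\rm Law}(v_{s+1}\mid\mathcal F')={\rm Law}(v_{s+1}\mid\mathcal F_s).
\end{align*}
Passing from $\mathcal F'$ to $\mathcal F_{s+1}$ reveals only $U_{s+1}$ and a message of the current party. Hence
\begin{align*}
\varphi:={\rm Law}(U_{s+2}\mid\mathcal F')={\rm Law}(U_{s+2}\mid\mathcal F_{s+1}).
\end{align*}
It follows that ${\rm Law}(v_{s+2}\mid\mathcal F_{s+1})=\varphi v_{s+1}$, and conditioning on $\mathcal F'$ gives $w_{s+1}^2=\Ex\int\psi_\varphi^2\,d\pi'$.

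Put $I_j=I(U_j;\Xi\mid U_1,\ldots,U_{j-1})$. Since the rotations are independent,
\begin{align*}
\Ex\,{\rm KL}(\varphi\|\mathsf h)=I(U_{s+2};\Xi_{s+1},U_1,\ldots,U_{s+1})\le I_{s+2}.
\end{align*}
Now (\ref{step}) and Minkowski's inequality give $w_{s+1}\le w_s+4\sqrt{I_{s+2}}/d$. By the chain rule, $\sum_jI_j=I(U;\Xi)\le S$. The Cauchy--Schwarz inequality then yields $w_s^2\le16MS/d^2$ for all $s\le M-1$.

Let $j\in[J,M]$ be even. Then $j-1\ge t$, so $\Xi$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the vector $v_j$ depends only on $U^{(2)}$, so
\begin{align*}
\Ex[v_j\mid\mathcal F_{j-1},U^{(1)}]=\Ex[v_j\mid\mathcal F_{j-1}].
\end{align*}
Since $\pi$ has mean zero, the norm of this vector is at most $W_2({\rm Law}(v_j\mid\mathcal F_{j-1}),\pi)$. Jensen's inequality gives $\Ex\|\Ex[v_j\mid\Xi,U^{(1)}]\|^2\le w_{j-1}^2$, as required. If $j>J$ is odd, then $\Ex[v_j\mid\Xi,U^{(1)}]=U_j\Ex[v_{j-1}\mid\Xi,U^{(1)}]$, and the bound for $j-1$ applies.
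\hfill$\blacksquare$

\end{document}
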